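# An Optimal Generalization Bound for Feature Selection and Scaling

Claude

*Autonomous unpublished manuscript*

**Abstract**

A data-dependent generalization error bound is presented for linear classifiers whose features are rescaled after the data have been seen. It holds for every distribution, with no boundedness or moment assumption, and uniformly over weights, scalings, biases and margins. Each feature is charged according to its rank and its empirical within-class variance, and the charge saturates as its weight grows. A matching lower bound shows that, unless strong information on the ranges of the features is supplied, the result is optimal up to a universal constant for each individual profile of weights. This strengthens the feature scaling bound of Peleg and Meir. A convex algorithm and the relation to recent margin bounds are also discussed.

**Keywords:** Feature Selection, Feature Scaling, Margin Bounds, Empirical Variance, Lower Bounds.

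## 1. Introduction

We study classification from independent examples $(x^{(i)},y^{(i)})\in\mathbb R^d\times\{-1,1\}$, $i=1,\dots,n$, with common distribution $P$. The classifiers are $f(x)=w^T\Sigma x+b$, where $\Sigma=\mathbf{diag}(\sigma)$ and the scaling vector $\sigma\succeq\mathbf 0$ is learned. Setting $\sigma_j=0$ discards feature $j$. The question is how much Generalization Error (GE) a given choice of weights and scalings can cost.

Peleg and Meir (2005, Theorem 9) assume $\|x\|\le r$, $\|w\|\le B$ and $|b|\le r$. Their bound, uniform in $\sigma$ and at confidence $1-\delta$, is
$$P(yf(x)\le0)\le\hat{\mathbf E}_n\Big(1-\frac{yf(x)}\gamma\Big)_++\frac{2B}{\gamma}\sum_{\pm}\frac{\sqrt{n_\pm}}n\Big(\sum_jv_j^\pm\grave\sigma_j^2\Big)^{1/2}+\frac\Lambda{\sqrt n}.\tag1$$
Here $n_\pm$ are the class sizes, $v_j^\pm$ are empirical second moments in the two classes, and $\grave\sigma_j\ge2\sigma_j$. The middle term motivates their algorithm. However, $\Lambda\ge Br\|\sigma\|\sqrt{\ln(2/\delta)}/\gamma$, so the radius of the data governs the bound no matter how small the moments are.

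Other results treat particular geometries. Maurer and Pontil (2012) bound the Rademacher complexity of $\ell_1$-type balls through empirical second moments. Larsen and Schalburg (2025a,b) obtain tight margin bounds for the Euclidean ball and for convex combinations of binary features. Kontorovich and Larsen (2026) show that the first-order VC bound (Li et al., 2001) is tight for halfspaces. In these results a single norm or dimension summarizes the classifier. Closest in aim are Koltchinskii et al. (2003) and Koltchinskii and Panchenko (2005), who balance the number of large weights against the mass of the remaining ones, for uniformly bounded base functions. We borrow their idea of splitting the weights.

This paper determines the worst-case gap between the GE and the empirical margin cost as a function of the *whole sequence* of empirically standardized weights. The upper bound needs none of the assumptions of (1). The lower bound matches it jointly in this sequence, the sample size, the dimension, the empirical cost and the confidence.

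## 2. Background and notation

The letter $C$ denotes a universal constant whose value may change. For $\theta\in\mathbb R^d$, the absolute values of its entries in decreasing order are $\theta_{(1)}\ge\dots\ge\theta_{(d)}$. We use $0\cdot\infty=0$ and $1/\infty=0$.

### 2.1 Definitions

**Definition 1 (Sorted norm)** *Let $L_j=\ln(ed/j)$ and $\Omega(\theta)=\sum_jL_j\theta_{(j)}$.*

This is a sorted $\ell_1$ norm in the sense of Bogdan et al. (2015). It is nondecreasing in each $|\theta_j|$.

**Definition 2 (Margin cost)** *Let $\varphi(v)=\min\{1,(1-v)_+^2\}$ and $\hat R_\gamma(f)=\frac1n\sum_i\varphi\big(y^{(i)}f(x^{(i)})/\gamma\big)$.*

The function $\varphi$ is 2-Lipschitz, $\sqrt\varphi$ is 1-Lipschitz, and $\varphi(v)\ge I(v\le0)$. The cost $\hat R_\gamma$ is at most the empirical term of (1), and at most the fraction of margins below $\gamma$.

### 2.2 Probabilistic tools

For bounded $T\subset\mathbb R^n$ let $G(T)=\mathbf E\sup_{v\in T}\langle\epsilon,v\rangle$, where $\epsilon$ is standard Gaussian. Let $\mathcal N(T,\eta)$ be the Euclidean covering number.

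**Theorem 3 (Chain rule; Maurer, 2016)** *Let $\mathcal F$ be a family of $L$-Lipschitz maps $T\to\mathbb R^n$ that vanish at a common point of $T$. Suppose that $\mathbf E\sup_{F\in\mathcal F}\langle\epsilon,F(v)-F(v')\rangle\le L'\|v-v'\|$ for all $v,v'\in T$. Then*
$$G(\{F(v):F\in\mathcal F,\ v\in T\})\le C\big(L\,G(T)+L'\operatorname{diam}T\big).$$

The published statement concerns finite sets, and extends by taking suprema over finite subsets. We also use the following facts. See Boucheron et al. (2013) for (F1), (F2) and (F4), van der Vaart and Wellner (1996, Section 2.6) for (F3), and Klein and Young (2015) for (F5).

- **(F1)** $\eta\sqrt{\ln\mathcal N(T,\eta)}\le CG(T)$ and $G(T)\le C\int_0^{\operatorname{diam}T}\sqrt{\ln\mathcal N(T,\eta)}\,d\eta$.
- **(F2)** If $T_1,\dots,T_N$ lie in the ball of radius $R$ about the origin, then $G(\bigcup T_i)\le\max_iG(T_i)+R\sqrt{2\ln N}$.
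- **(F3)** If $T$ has pseudo-dimension at most $k$, where $k\ge1$, and an envelope $E$ (that is, $|v_i|\le E_i$ on $T$), then $\mathcal N(T,\eta)\le(2+\|E\|/\eta)^{Ck}$. Hence $G(T)\le C\sqrt k\|E\|$. The image of a $k$-dimensional affine space under coordinatewise monotone maps has pseudo-dimension at most $k$.
- **(F4)** For a class of $[0,1]$-valued functions $\ell$ with means at most $p$, let $Z=\sup_\ell|\sum_i(\ell(z^{(i)})-\mathbf E\ell)|$ on an i.i.d. sample. Then $Z\le C(\mathbf EZ+\sqrt{npt}+t)$ with probability at least $1-e^{-t}$.
- **(F5)** If $Y$ is binomial with success probability at most $1/2$ and mean $\mu$, and $3<h<\mu/4$, then $\mathbf P(Y\le\mu-\sqrt{h\mu})\ge e^{-9h}$.

## 3. The Generalization Error Bounds

**Definition 4 (Profiles)** *Let $\bar x^{\pm}$ be the empirical class means. The empirical within-class variance of feature $j$ is*
$$s_j^2=\frac1n\sum_{i=1}^n\big(x_j^{(i)}-\bar x_j^{\,y^{(i)}}\big)^2.$$
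*Let $r_j\in[0,\infty]$ be such that, given either label, $x_j$ lies almost surely in an interval of length $r_j$. The value $r_j=\infty$ is always allowed. For $f(x)=w^T\Sigma x+b$ and $\gamma>0$, put $u=\Sigma w$. The profiles of $(f,\gamma)$ are*
$$a_j=\frac{|u_j|s_j}\gamma,\qquad c_j=\min\Big\{1,\frac{|u_j|r_j}\gamma\Big\}.$$

With no information on the ranges, $c$ is the indicator vector of the selected features.

**Theorem 5** *Let $P$ be any distribution on $\mathbb R^d\times\{-1,1\}$, and fix $\lambda\in(0,1]$ and $\delta\in(0,1)$. With probability at least $1-\delta$, for all $w\in\mathbb R^d$, $\sigma\succeq\mathbf0$, $b\in\mathbb R$ and $\gamma>0$,*
$$P(yf(x)\le0)\le(1+\lambda)\hat R_\gamma(f)+C\left(\frac{\Psi_\lambda(a)+\ln(e/\delta)}{\lambda n}+\frac{\Omega(c)}n\right),\tag2$$
*where*
$$\Psi_\lambda(a)=\sum_{j=1}^d\min\Big\{\lambda a_{(j)}\sqrt{nL_j},\ L_j\Big\}+\sum_{j=2}^d\ln\Big(1+\lambda^2n\min\big\{a_{(j)}^2,\,1/j\big\}\Big).\tag3$$

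Appendix A contains the proof.

The first sum in (3) pays for choosing the features. It is linear in a small weight and constant in a large one. The second sum pays for the precision of the weights, and the largest weight is exempt. The term $\Omega(c)/n$ pays for values of the features that the sample has not revealed.

**Remark 6** *A union bound over $\lambda=2^{-i}$, $i\ge0$, with failure probabilities $\delta/((i+1)(i+2))$, makes (2) uniform in $\lambda$. The price is an additional $\ln\ln(e/\lambda)$ next to $\ln(e/\delta)$.*

**Corollary 7** *With probability at least $1-\delta$, for all $f$, all $\gamma>0$ and all $0\le k\le d$ (with $kL_k=0$ for $k=0$),*
$$P(yf(x)\le0)\le\hat R_\gamma(f)+C\left(\sqrt{\frac{kL_k+\ln(e/\delta)}n}+\sum_{j>k}a_{(j)}\sqrt{\frac{L_j}n}+\frac{\Omega(c)}n\right).\tag4$$

**Proof.** Let $H=kL_k+\ln(e/\delta)$. We may assume $H\le n$. Apply Theorem 5 with $\lambda=\sqrt{H/n}$ and failure probability $2^{-k-1}\delta$. Since $\ln(1+x)\le\sqrt x$ and $\sum_{j\le k}L_j\le2kL_k$,
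$$\Psi_\lambda(a)\le2kL_k+2\sqrt{kH}+2\lambda\sum_{j>k}a_{(j)}\sqrt{nL_j}.$$
Use $\hat R_\gamma\le1$ and a union bound over $k$. □

We turn to optimality. Fix nonincreasing vectors $a\in[0,\infty)^d$ and $c\in[0,1]^d$, and a level $\tau$. Call $(f,\gamma)$ *admissible* if $\hat R_\gamma(f)\le\tau$ and its sorted profiles are componentwise at most $a$ and $c$. Define
$$\Gamma=\min\left\{1,\ \inf_{0<\lambda\le1}\Big[\lambda\tau+\frac{\Psi_\lambda(a)+\ln(e/\delta)}{\lambda n}\Big]+\frac{\Omega(c)}n\right\}.$$
By Theorem 5, with probability at least $1-\delta$ every admissible pair satisfies $P(yf(x)\le0)-\hat R_\gamma(f)\le C\Gamma$.

**Theorem 8** *There are universal constants $C,\delta_0>0$ with the following property. Let $n\ge2$, $d\ge1$, $0\le\tau\le1/2$ and $0<\delta\le\delta_0$, and suppose that*
$$c_1=1,\qquad c_j\ge\min\{1,\sqrt n\,a_j\}\quad\text{for all }j.\tag5$$
*Then there is a finitely supported distribution $P$, with $r_j$ the ranges of its features, such that with probability at least $\delta$ some admissible pair satisfies*
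$$P(yf(x)\le0)-\hat R_\gamma(f)\ge\Gamma/C.$$
*If $c\in\{0,1\}^d$, the same holds with all $r_j=\infty$.*

Appendix B contains the proof.

When no ranges are known, $c$ is the indicator of the selected features, and (5) holds for every classifier that selects at least one. In that setting Theorem 5 is optimal for every profile. Condition (5) also allows finite ranges and dense classifiers with $d\gg n$. Its second part holds whenever $r_j\ge\sqrt n\,s_j$, which is the scale that the variance already imposes on the training points.

## 4. Derivation of a convex algorithm

Suppose the $r_j$ are finite. In (4), take $k=0$ and $\gamma=1$, bound $\varphi$ by the hinge loss, and bound $c_j$ by $|u_j|r_j$. Minimizing the result gives
$$\begin{array}{ll}\text{minimize}&\frac1n\mathbf 1^T\xi+\frac{C}{\sqrt n}\sum_j\sqrt{L_j}\,(s*u)_{(j)}+\frac Cn\sum_jL_j\,(r*u)_{(j)}\\[2pt]\text{subject to}&y^{(i)}(u^Tx^{(i)}+b)\ge1-\xi_i,\quad i=1,\dots,n\\&\xi\succeq\mathbf0,\end{array}\tag6$$
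where $s*u=(s_ju_j)_j$ and $r*u=(r_ju_j)_j$.

Both penalties are nonnegative combinations of the functions
$$\sum_{j\le k}\theta_{(j)}=\min_{\eta}\Big\{k\eta+\sum_j(|\theta_j|-\eta)_+\Big\},$$
so (6) can be written as a linear program. Its objective, plus $C\sqrt{\ln(e/\delta)/n}$, is itself a GE bound. The algorithm of Peleg and Meir, by comparison, omits the $\sigma$-dependent term $\Lambda$.

Sorted penalties have been analyzed for classification under assumptions on the design (Alquier et al., 2019; Dedieu, 2018). What is added here is a guarantee for empirically standardized features that requires only the ranges.

## 5. Relation to earlier bounds

**The bound of Peleg and Meir.** Under the assumptions of (1) we may take $r_j=2r$, and $\|u\|_1\le B\|\sigma\|$. Write $t=\ln(e/\delta)$. Corollary 7 with $k=0$, the Cauchy–Schwarz inequality and the rearrangement inequality give
$$P(yf(x)\le0)\le\hat R_\gamma(f)+C\left(\frac B{\gamma\sqrt n}\Big(\sum_jL_j(s*\sigma)_{(j)}^2\Big)^{1/2}+\frac{Br\|\sigma\|\ln(ed)}{\gamma n}+\sqrt{\frac tn}\right).$$
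Within-class variances have replaced second moments. The radius has moved from order $n^{-1/2}$ to order $n^{-1}$, and the confidence term no longer involves $B,r,\sigma$ or $\gamma$. If the $s_j$ are equal, then $s_j^2\le r^2/d$, and the $\sigma$-dependent terms improve on (1) by a factor of order at least $\sqrt{\min\{d,n\}}/\ln(ed)$.

For arbitrary variances, the order of (1) is still recovered when $\ln(ed)\le\sqrt n$ and $\gamma\le Br\|\sigma\|$. To see this, replace feature $j$ by $m_j=1+\lfloor d\,\mathbf Ex_j^2/r^2\rfloor$ copies that share its weight equally. There are at most $2d$ copies in all. By the triangle inequality, feature $j$ contributes at most $|u_j|s_j\sqrt{2\ln(2ed/m_j)}/(\gamma\sqrt n)$ to the sum in (4). With probability $1-\delta$, Bernstein's inequality gives
$$s_j^2\le 2r^2m_j/d+Cr^2(\ln d+t)/n\quad\text{for all }j.$$
Hence $s_j^2\ln(2ed/m_j)\le Cr^2t$, and the complexity terms of (4) total at most $CBr\|\sigma\|\sqrt{t/n}/\gamma\le C\Lambda/\sqrt n$.

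**VC bounds.** If $u$ has $k$ nonzero entries, then $\Omega(c)\le2kL_k$ and $\Psi_\lambda(a)\le Ck\big(L_k+\ln(2+\lambda^2n/k)\big)$ at every margin. Letting $\gamma\to0$ recovers the first-order VC bound. Its tightness for halfspaces (Kontorovich and Larsen, 2026) corresponds to the profiles in Theorem 8 with all $a_j\ge1$.

**Norm and weight-decay bounds.** Let $d=n$, and let each feature take values in $\{0,1\}$ and equal $1$ on $\sqrt n$ training points. Suppose $u_{(j)}/\gamma=nj^{-3/2}$. Then:

- The support has size $n$, so the VC bound is vacuous.
- Both $\|u\|_1/\gamma$ and $\|u\|_2/\gamma$ are at least $n$. This makes (1), the $\ell_1$ and $\ell_2$ bounds of Maurer and Pontil, and both bounds of Larsen and Schalburg vacuous.
- The quantity $\min_k\{k+(\sum_{j>k}u_{(j)}/\gamma)^2\}$, which drives the sparsity bound of Koltchinskii and Panchenko, is of order $n$.

In contrast, $a_{(j)}\le n^{3/4}j^{-3/2}$ and $\Omega(c)\le Cn^{2/3}\ln n$. Corollary 7 with $k=\lceil n^{3/4}\rceil$ bounds the gap by $O(n^{-1/8}\sqrt{\ln n})$.

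The norm bounds can be smaller than (2) in other situations, such as balanced binary features with many tiny weights. They then exploit boundedness information that lies outside the setting of Theorem 8.

## 6. Summary and future work

We have determined, up to a constant, the cost of selecting and scaling features as a function of the empirically standardized weights. The constant comes from chaining and has not been optimized, and (6) has not been tested numerically. The optimal rate for ranges small enough to violate (5) is left open.

## Appendix A. Proof of Theorem 5

It suffices to treat one class at a time. In this appendix $z^{(1)},\dots,z^{(n)}$ are i.i.d. in $\mathbb R^d$, and $P$ and $P_n$ denote true and empirical means. Coordinate $j$ lies in an interval of length $r_j$ and has empirical variance $s_j^2$.

**Proposition 9** *Let $t\ge1$. With probability at least $1-6e^{-t}$, every $f(z)=u^Tz+b$ satisfies*
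$$nP\varphi(f)\le(1+\lambda)nP_n\varphi(f)+C\mathcal E,\qquad\mathcal E=\frac{\Psi_\lambda(a)+t}\lambda+\Omega(c),$$
*where $a_j=|u_j|s_j$ and $c_j=\min\{1,|u_j|r_j\}$.*

To deduce Theorem 5, condition on the labels and apply the proposition to $yf/\gamma$ in each nonempty class. The quantity (3) is nondecreasing as a function of $n$ and the vector $\sqrt n\,a$, and neither is larger within a class than for the pooled sample. By Chernoff's bound, the probability $p_y$ of class $y$ satisfies $np_y\le(1+\lambda)n_y+2t/\lambda$, except with probability $e^{-t}$. Summing over the two classes gives (2) with $(1+\lambda)^2$ in place of $1+\lambda$. Finally, replace $\lambda$ by $\lambda/3$ and take $t=\ln(14/\delta)$.

The proof of the proposition uses four lemmas. Translate the coordinates so that $0$ is a median of each. Then $|z_j|\le r_j$ almost surely. Put $\nu_j^2=nP_nz_j^2$.

**Lemma 10**

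1. *$\ln\binom dk\le\sum_{j\le k}L_j\le2kL_k$.*
2. *If $\xi,\theta\succeq\mathbf0$ and $\frac1d\sum_je^{\xi_j}\le Y$, then $\sum_j\theta_j\xi_j\le(1+\ln Y)\Omega(\theta)$.*
3. *If $A_1\ge\dots\ge A_d\ge0$, then $\Omega\big((A_j/\sqrt{L_j})_j\big)\le2\sum_jA_j\sqrt{L_j}$.*

**Proof.** Part 1 follows from $\binom dk\le d^k/k!$ and $k!\ge(k/e)^k$. For part 2, use $\xi_{(j)}\le\ln(dY/j)$ and the rearrangement inequality. For part 3, the triangle inequality reduces the claim to the case where $A$ is the indicator of $\{1,\dots,k\}$. The left side is then at most $\sum_{j\le k}L_j/\sqrt{L_k}\le2k\sqrt{L_k}$. □

Let $\chi(v)=\max\{-1,\min\{1,v\}\}$. A *mask* is a measurable function $\rho:\mathbb R^d\to[0,1]$. For a mask $\rho$, write $\rho_i=\rho(z^{(i)})$ and
$$N_j(\alpha)=nP\big[\rho\,\chi(\alpha z_j)^2\big].$$
This function is even, continuous, nondecreasing in $|\alpha|$, and zero at $0$. Define
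$$\mathcal H_M(\rho)=\Big\{\sum_j\theta_j\chi(\alpha_jz_j):\ \theta\succeq\mathbf0,\ \alpha\in\mathbb R^d,\ \Omega(\theta)+\sum_j\theta_jN_j(\alpha_j)\le M\Big\}.$$

**Lemma 11** *For a fixed mask, the random set $T=\{(\sqrt{\rho_i}\,h(z^{(i)}))_i:h\in\mathcal H_M(\rho)\}$ satisfies $\mathbf EG(T)\le CM$.*

**Proof.** Let $X_j(\alpha)=\sum_i\epsilon_i\sqrt{\rho_i}\chi(\alpha z^{(i)}_j)$. Fix $\beta>0$ with $N_j(\beta)\le l$, and put $v_i=\sqrt{\rho_i}\chi(\beta z_j^{(i)})$.

For $0\le\alpha\le\beta$, the ratio $\chi(\alpha z)/\chi(\beta z)$ lies in $[0,1]$ and is nondecreasing in $|z|$. By Abel summation, $|X_j(\alpha)|$ is at most the largest absolute partial sum of the $\epsilon_iv_i$, taken in decreasing order of $|z_j^{(i)}|$. Lévy's inequality, applied conditionally on the sample, gives
$$\mathbf E\exp\Big(\sup_{|\alpha|\le\beta}|X_j(\alpha)|\Big)\le4\,\mathbf Ee^{\sum_iv_i^2/2}\le4e^{(\sqrt e-1)l}.$$
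The last step uses $v_i^2\in[0,1]$ and $\sum_i\mathbf Ev_i^2\le l$. By monotone convergence, the same bound holds for the supremum over $\{\alpha:N_j(\alpha)\le l\}$.

Hence $\zeta_j=\sup_\alpha(|X_j(\alpha)|-N_j(\alpha))\ge0$ satisfies
$$\mathbf Ee^{\zeta_j}\le\sum_{l\ge1}4e^{1-l+(\sqrt e-1)l}\le C.$$
With $Y=\frac1d\sum_je^{\zeta_j}$, Lemma 10 bounds $\sum_j\theta_jX_j(\alpha_j)$ by $M(1+\ln Y)$ on $\mathcal H_M(\rho)$. Jensen's inequality completes the proof. □

The next lemma adds unrestricted weights on a set of features.

**Lemma 12** *Fix a mask $\rho$, a function $g_0$ with $P(\rho g_0^2)<\infty$, a number $M\ge0$ and a set $K$ of $k$ features. Let $V=g_0+\operatorname{span}\{1,z_j:j\in K\}$ and*
$$\kappa=\begin{cases}\ln\big(2+\lambda^2nP(\rho g_0^2)\big)&k\le1,\\ k\ln(2+\lambda^2n/k)&k\ge2.\end{cases}$$
*For $t\ge0$, with probability at least $1-e^{-t}$, every $\ell=\rho\,\varphi(g+h)$ with $g\in V$ and $h\in\mathcal H_M(\rho)$ satisfies*
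$$nP\ell\le(1+\lambda)nP_n\ell+C\Big(M+\frac{\kappa+t}\lambda\Big).\tag7$$

**Proof.** *Step 1: a conditional estimate.* Fix the sample and omit the points with $\rho_i=0$. Let $T$ be as in Lemma 11 and $W=G(T)$. Since $0\in T$, every $v\in T$ has $\|v\|\le3W$. The maps
$$F_g(v)_i=\rho_i\,\varphi\big(g(z^{(i)})+v_i/\sqrt{\rho_i}\big),\qquad g\in V,$$
are 2-Lipschitz. Let $\hat\kappa$ be $\kappa$ with $P_n$ in place of $P$, and note that $k+1\le C\min\{\kappa,\hat\kappa\}$. We claim that for $R\ge\sqrt{k+1}/\lambda$,
$$G\Big(\Big\{F_g(v):g\in V,\ v\in T,\ \sum_iF_g(v)_i\le R^2\Big\}\Big)\le C\big(W+R\sqrt{\hat\kappa}\big).\tag8$$

By (F1), $T$ has an $R$-net $T_0\subset T$ with $\ln|T_0|\le CW^2/R^2$. Write a vector in (8) as
$$[F_g(v)-F_g(v_0)]+F_g(v_0),\qquad v_0\in T_0,\quad\|v-v_0\|\le R.$$
The two parts have norms at most $2R$ and $3R$. By (F2) we may fix $v_0$ at an additive cost $CW$.

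For the first part, use $-\varphi'(x)=2\int_0^1I(0<x<\eta)\,d\eta$. It shows that $F_g(v)-F_g(v')$ is an average of vectors with entries
$$-2\sqrt{\rho_i}\,(v_i-v_i')\,I\big(0<g(z^{(i)})+e_i<\eta\big),$$
where the averaging variables $e$ and $\eta$ do not depend on $g$. Each indicator is a difference of two monotone functions of $g(z^{(i)})$. By (F3), the hypothesis of Theorem 3 holds with $L'=C\sqrt{k+1}$. Applying that theorem to the maps $F_g-F_g(v_0)$ on $\{v\in T:\|v-v_0\|\le R\}$ bounds the first part by $C(W+R\sqrt{k+1})$.

The second parts form a set of pseudo-dimension at most $k+1$ and radius at most $3R$. If this set has an envelope of norm $Y$, then (F1) and (F3) bound its Gaussian average by
$$CR\sqrt{(k+1)\ln(2+Y/R)}.\tag9$$
For $k\ge2$, take $Y=\sqrt n$ to obtain (8).

For $k\le1$, write $g=g_0+g_1$, where $g_1$ is a monotone function of one fixed coordinate. Since $\sqrt\varphi$ is 1-Lipschitz, the constraint in (8) implies
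$$\sum_i\rho_i\varphi(g_1(z^{(i)}))\le Y_0^2,\qquad Y_0=R+\sqrt{nP_n(\rho g_0^2)}+3W.$$
In one of the two orders of the sample along that coordinate, $\varphi(g_1(z^{(i)}))$ is nonincreasing. In that order,
$$\rho_i\varphi(g_1(z^{(i)}))\le\rho_i\min\{1,Y_0^2/(\rho_1+\dots+\rho_i)\}.$$
The right side has squared norm at most $\int_0^\infty\min\{1,Y_0^2/x\}^2dx=2Y_0^2$. Also,
$$F_g(v_0)_i\le\rho_i\varphi(g_1(z^{(i)}))+2\sqrt{\rho_i}\,|g_0(z^{(i)})|+2|v_{0,i}|.$$
Allowing for both orders, we obtain an envelope of norm at most $5Y_0$. Substituting in (9), and using $R\ge1/\lambda$ and $R\sqrt{\ln(1+W/R)}\le R+W$, proves (8).

*Step 2: localization.* Let $Z_p=\sup_{P\ell\le p}|n(P-P_n)\ell|$, with $Z_p=0$ if there is no such $\ell$. Apply (8) with $R^2=\sup_{P\ell\le p}nP_n\ell+(k+1)/\lambda^2$. Then
$$\mathbf ER^2\le np+\mathbf EZ_p+C\kappa/\lambda^2,\qquad\mathbf E\hat\kappa\le\kappa.$$
Gaussian symmetrization, Lemma 11 and the Cauchy–Schwarz inequality give $\mathbf EZ_p\le C(M+\sqrt{\kappa\,\mathbf ER^2})$. Solving for $\mathbf EZ_p$,
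$$\mathbf EZ_p\le C\big(M+\sqrt{\kappa np}+\kappa/\lambda\big).$$

Apply (F4) at $p_l=l/(\lambda^2n)$ with $t_l=t+2\ln(l+1)$, for $l\ge1$. With probability at least $1-e^{-t}$, for all $l$,
$$Z_{p_l}\le CM+\frac C\lambda\Big(\sqrt{l(\kappa+t_l)}+\kappa+t_l\Big)\le\frac l{2\lambda}+C\Big(M+\frac{\kappa+t}\lambda\Big).$$
Given $\ell$, choose $l=\lfloor\lambda^2nP\ell\rfloor+1$ and use $(1-\lambda/2)^{-1}\le1+\lambda$. □

We now make (7) uniform over a countable family of models. For a mask $\rho$ and an integer $l\ge1$, let $\beta_{j,l}$ be the least $\alpha\ge0$ with $N_j(\alpha)=16l$, or $\infty$ if there is none. In both cases
$$nP\big[\rho\,I(|z_j|>1/\beta_{j,l})\big]\le16l.\tag{10}$$

A *model* consists of feature sets $K$ and $J$, integers $l_j\ge1$ and $m_j$ for $j\in J$, and a number $M\in\{1/\lambda,2/\lambda,\dots\}$. Write $\beta_j=\beta_{j,l_j}$, and require $m_j=0$ if $\beta_j=\infty$. Associate with the model
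$$\rho'=\rho\prod_{j\in J}I(|z_j|\le1/\beta_j),\qquad g_0=\frac1\lambda\sum_{j\in J}m_j\beta_jz_j,$$
and the code length
$$H=\ln\binom d{|K|}+\ln\binom d{|J|}+|K|+|J|+\sum_{j\in J}\big(1+l_j+2\ln(1+|m_j|)\big)+\lambda M.$$
Direct summation gives $\sum e^{-H}\le2$ over all models.

Let $\Delta(\rho)$ be the least $x\ge0$ such that, for every model, (7) holds for $(\rho',g_0,M,K)$ with $t=H+x$. By Lemma 12, $\mathbf P(\Delta(\rho)>x)\le2e^{-x}$. Therefore
$$\mathbf Ee^{\Delta(\rho)/2}\le3.\tag{11}$$

It remains to compare the population quantities $N_j$ with the sample. A single region missed by the sample can distort many features at once. The next lemma masks such regions and pays for them only once. Its stopping argument is in the spirit of the fingerprint method of Kleitman and Winston (1982).

**Lemma 13** *With probability at least $1-4e^{-t}$, there are a mask $\rho$ and a vector $\xi\succeq\mathbf0$ such that*
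$$nP(1-\rho)\le8t,\qquad\Delta(\rho)\le4t,\qquad\frac1d\sum_je^{\xi_j}\le3,$$
$$l\le\xi_j+\tfrac12\beta_{j,l}^2\nu_j^2\quad\text{whenever }\beta_{j,l}<\infty,\tag{12}$$
$$N_j(\alpha)\le16(1+\xi_j)+8\alpha^2\nu_j^2\quad\text{for all }j,\alpha.\tag{13}$$

**Proof.** Build a deterministic tree of masks with root $\rho\equiv1$. A node $\rho$ has one child $\rho\cdot(1-\chi(\beta_{j,l}z_j)^2)$ for each pair $(j,l)$ with $\beta_{j,l}<\infty$, where $\beta_{j,l}$ is computed from $\rho$. Passing to this child lowers $nP\rho$ by $16l$, so the tree is finite.

Give the root weight $\omega=1$, and give a child $2^{-l}/(2d)$ times the weight of its parent. The total weight is at most $2$. Put
$$Q(\rho)=\exp\big(\tfrac18nP(1-\rho)-\tfrac12nP_n(1-\rho)\big).$$
Call a node *stable* if its value of $\omega Q$ is at least the sum of the values of its children. Leaves are stable. Start at the root and repeatedly replace an unstable node by its children. The total of $\omega Q$ only increases, so
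$$\sum_{\rho\text{ stable}}\omega(\rho)Q(\rho)\ge1.$$

For any fixed $[0,1]$-valued $\psi$ we have $\mathbf E\exp(nP\psi/2-nP_n\psi)\le1$, because $e^{-x}\le1-x/2$ on $[0,1]$. Combining this with (11) and the Cauchy–Schwarz inequality at each node gives
$$\mathbf E\sum_\rho\omega(\rho)Q(\rho)\exp\big(\tfrac18nP(1-\rho)+\tfrac14\Delta(\rho)\big)\le2\sqrt3<4.$$
With probability at least $1-4e^{-t}$ the sum is at most $e^t$. Then some stable node has $nP(1-\rho)/8+\Delta(\rho)/4\le t$.

At this node, stability and $nP_n[\rho\chi(\beta z_j)^2]\le\beta^2\nu_j^2$ give
$$\frac1d\sum_{(j,l):\,\beta_{j,l}<\infty}2^{-l}\exp\big(2l-\tfrac12\beta_{j,l}^2\nu_j^2\big)\le2.$$
Let $\xi_j$ be the least nonnegative number satisfying (12). Since $2^{-l}e^{2l}\ge e^l$, we obtain $\frac1d\sum_je^{\xi_j}\le3$.

For (13), let $l=\lfloor N_j(\alpha)/16\rfloor$. Either $l=0$, or $\beta_{j,l}\le|\alpha|$ and (12) applies. □

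**Proof of Proposition 9.** We may assume $t<n/16$, since otherwise the claim is trivial. Put $A_j=\sqrt n\,a_j$ and $\Psi=\Psi_\lambda(a)$.

*Step 1: centering.* Call a feature *regular* if at least $n/4$ of its sample values are nonnegative and at least $n/4$ are nonpositive. Its sample mean is then at most $2s_j$ in absolute value, so $\nu_j^2\le5ns_j^2$.

By Hoeffding's inequality, a feature is irregular with probability at most $2e^{-n/8}$. Thus, except with probability $2e^{-t}$, at most $de^{-n/16}$ features are irregular. On this event, for every $f$,
$$\Omega(c)\ge\frac n{16}\sum_{j\text{ irregular}}c_j.$$
Deleting the irregular features from $f$ changes $\varphi(f)$ by at most $2\sum_{j\text{ irregular}}c_j\le32\,\Omega(c)/n$, almost surely. We delete them and keep the original $a$ and $c$. From now on
$$u_j^2\nu_j^2\le5A_j^2,\qquad\min\{1,|u_j|r_j\}\le c_j.$$

*Step 2: splitting the weights.* Take $\rho$ and $\xi$ from Lemma 13. They do not depend on $f$. Number the features so that $a_1\ge\dots\ge a_d$. Let $k_1$ be the largest $j$ with $\lambda^2A_j^2\ge L_j$. Let $k$ be the largest $j\le k_1$ such that $j=1$ or $ja_j^2\ge1$. Each is $0$ if there is no such index.

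The first $k_1$ terms of the first sum in (3) are each at least $L_{k_1}$. Hence
$$S:=\sum_{j\le k_1}L_j\le2\Psi.$$
We treat three groups of features separately.

- The features in $K=\{1,\dots,k\}$ are left unrestricted. For them put $\theta_j=\alpha_j=0$.

- The features in $J=\{k+1,\dots,k_1\}$ are rounded. Put $l_j=\lceil\xi_j\rceil+1$ and $\theta_j=1/\lambda$. By Lemma 10, $\sum_Jl_j\le5S$. If $\beta_j=\infty$, put $m_j=\alpha_j=0$. Otherwise, round $\lambda u_j/\beta_j$ toward zero to an integer $m_j$, and put $\alpha_j=\lambda u_j-m_j\beta_j$. In this case (12) gives $\beta_j\nu_j\ge1$. In both cases,
$$|m_j|\le3\lambda A_j,\qquad N_j(\alpha_j)\le16l_j.$$

- For $j>k_1$, put $\theta_j=A_j/\sqrt{L_j}+c_j$ and $\alpha_j=u_j/\theta_j$. If $\theta_j=0$, then $u_jz_j=0$ almost surely, and we put $\alpha_j=0$.

With $\rho'$ and $g_0$ as defined for models, set
$$g=g_0+b+\sum_{j\in K}u_jz_j,\qquad h=\sum_j\theta_j\chi(\alpha_jz_j),\qquad q=\sum_{j>k_1}\theta_j\chi(\alpha_jz_j)^2.$$
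Where $\rho'>0$, no feature of $J$ is clipped by $\chi$, and those with $\beta_j=\infty$ vanish. A feature $j>k_1$ with $\theta_j<1$ has $|u_j|r_j\le\theta_j$, so it is never clipped. If a feature $j>k_1$ with $\theta_j\ge1$ is clipped, then $q\ge1$. Thus $f=g+h$ almost surely on $\{\rho'>0,\ q<1\}$. For $\ell=\rho'\varphi(g+h)$, this gives
$$\varphi(f)\le\ell+(1-\rho')+\rho q,\qquad\ell\le\varphi(f)+q.\tag{14}$$

*Step 3: the costs.* By (10), $nP(1-\rho')\le8t+80S\le C\mathcal E$.

Next, let $A_j'=\min\{A_j,A_{k_1+1}\}$, with $A_{d+1}=0$. The definition of $k_1$ gives $A_j'\sqrt{L_j}\le\min\{A_j\sqrt{L_j},L_j/\lambda\}$ for every $j$. Lemma 10, applied to $A'$, yields
$$\Omega\big((\theta_jI(j>k_1))_j\big)\le2\Psi/\lambda+\Omega(c).$$
Moreover,
$$nP_nq\le\sum_{j>k_1}\theta_j\alpha_j^2\nu_j^2\le5\sum_{j>k_1}A_j\sqrt{L_j}\le5\Psi/\lambda.$$
By these two estimates, (13) and Lemma 10,
$$nP(\rho q)=\sum_{j>k_1}\theta_jN_j(\alpha_j)\le C\mathcal E.$$

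The features of $J$ add at most $81S/\lambda$ to $\Omega(\theta)+\sum_j\theta_jN_j(\alpha_j)$. Therefore $h\in\mathcal H_M(\rho)\subset\mathcal H_M(\rho')$ for some $M\in\{1/\lambda,2/\lambda,\dots\}$ with $M\le C\mathcal E$. This completes the choice of a model.

Every $j\in J$ has $j\ge2$ and $a_j^2<1/j$. Hence
$$\sum_{j\in J}\ln(1+|m_j|)\le\sum_{j\in J}\big(C+\ln(1+\lambda^2A_j^2)\big)\le C\Psi.$$
Together with Lemma 10, this gives $H\le C\lambda\mathcal E$.

Finally, we bound $\kappa$. If $k\ge2$, the second sum in (3) is at least $(k-1)\ln(1+\lambda^2n/k)$, and $k\le S$. So $\kappa\le C\Psi$. If $k\le1$, Minkowski's inequality gives $\lambda\sqrt{nP(\rho'g_0^2)}\le\sum_J4|m_j|\sqrt{l_j}$. So $\kappa\le CH$.

Since $\Delta(\rho)\le4t$, inequality (7) for this model gives $nP\ell\le(1+\lambda)nP_n\ell+C\mathcal E$. Combining this with (14) proves the proposition, and with it Theorem 5. □

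## Appendix B. Proof of Theorem 8

Throughout, $\gamma=1$, $A_j=\sqrt n\,a_j$ and $t=\ln(1/\delta)\ge36$. The *gain* of $f$ is $n\big(P(yf(x)\le0)-\hat R_1(f)\big)$.

Call a quantity $U$ *attainable* if there is a distribution under which, with probability at least $\delta$, some admissible $f$ has gain at least $\min\{n,U\}/C$. A sum of boundedly many attainable quantities is attainable, by taking the largest. We must show that $n\Gamma$ is attainable.

**Cells.** Except in item 2 below, all labels are $+1$. The space consists of disjoint cells and a remainder. Each cell has its own features, which vanish outside it, and $D$ *candidate* subsets of probability $\mu/n$ each. Unused features are identically zero.

We start from $f\equiv1$ and may activate one candidate per cell by adding a linear form in the features of that cell. The form makes $f=0$ on the candidate and keeps $f\ge1$ on the rest of the cell. The gain from the cell is $\mu$ minus the number of sample points in the candidate. Two kinds of cells are used.

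- A *cube cell* has probability $2\mu/n$, with $\mu$ an integer. Its $D$ features are independent fair bits. The candidates are the sets $\{x_i=1\}$, with forms $-x_i$.
- A *parabola cell* consists of $D\ge2$ atoms $v=1,\dots,D$, with features $1,v,v^2$. The candidates are the atoms $v_*$, with forms $(v-v_*)^2-1$.

Random binary features are familiar from lower bounds for boosting (Grønlund et al., 2019). The parabola adapts the circles of Kontorovich and Larsen (2026).

Put $h=4+(\ln D)/9$. With probability at least a universal $p_0>0$, a cell *succeeds* in the following sense.

(a) If $\mu\le1+\lfloor(\ln D)/2\rfloor$, some candidate contains no sample point. Its gain is $\mu$.

(b) If $\mu>4h$, some candidate has gain at least $\sqrt{h\mu}$.

To verify this for a cube cell, condition on the number of sample points in it. This number is at most $2\mu$ with probability at least $1/2$, because an integer binomial mean is a median. Given such a number, the candidates succeed independently, each with probability at least $e^{-36}/D$. This uses $4^{-\mu}\ge e^{-2}/D$ in (a), and (F5) in (b).

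In a parabola cell each candidate also succeeds with probability at least $e^{-36}/D$, by $(1-\mu/n)^n\ge e^{-2\mu}$ or by (F5). Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983), so all candidates fail with probability at most $\exp(-e^{-36})$. By Markov's inequality, after decreasing $p_0$, we may also require a successful parabola cell to contain at most $CD\mu$ sample points.

We activate only successful cells. By the reverse Markov inequality, with probability at least $p_0/2$ they supply at least a fraction $p_0/2$ of the total of the gains stated in (a) and (b). Take $\delta_0\le\min\{p_0/2,e^{-36}\}$.

Let $d'=\max\{1,\lfloor d/4\rfloor\}$ and $D_j=\lfloor\sqrt{d/j}\rfloor$. Then
$$\sum_{j\le d'}D_j\le d,\qquad L_j/4\le1+\ln D_j\le L_j.$$
The first $d'$ terms of a nonnegative nonincreasing sequence of length $d$ carry at least one seventh of its sum.

**1. The term $\Omega(c)$.** Cut $\{1,\dots,d'\}$ into consecutive blocks, closing a block as soon as its sum of $c_j$ reaches $1$. The last block may be incomplete. The first block is $\{1\}$, and the block after one ending at index $i$ contributes at most $2L_i$ to $\sum_jc_jL_j$. Hence $\Omega(c)\le21\sum_iL_i$, where $i$ runs over the ends of complete blocks.

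For each complete block use a cube cell with $D=D_i$ and $\mu=1+\lfloor(\ln D_i)/2\rfloor$. Repeat each of its features once for every index of the block. This uses at most $\sum_{j\le d'}D_j\le d$ features. If $\sum2\mu>n$, lower the values of $\mu$, discarding cells that reach zero, until $\sum\mu=\lfloor n/2\rfloor$.

Distribute the weight $-1$ of an activated feature among its copies in proportion to $c_j$. Each copy has weight at most $c_j$ in absolute value, range $1$, and empirical variance $0$. The empirical cost is $0$. So $f$ is admissible, and (a) shows that $\Omega(c)$ is attainable.

**Choice of $\lambda$.** The function $F(\lambda)=\Psi_\lambda(a)+t$ is continuous, nondecreasing and at least $t$. If $F(1/8)\ge n\tau/64$, take $\lambda=1$. Otherwise choose $\lambda<1/8$ with
$$F(\lambda)/\lambda^2=n\tau\le n/2.\tag{15}$$
In both cases $n\Gamma\le C\big(F(\lambda)/\lambda+\Omega(c)\big)$. Write $\Psi'$ and $\Psi''$ for the two sums in (3). It remains to attain $t/\lambda$, $\Psi'/\lambda$ and $\Psi''/\lambda$.

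**2. The term $t/\lambda$.** Let $x\equiv0$, $f\equiv1$ and $P(y=-1)=\mu/n$.

If $\lambda=1$, take $\mu=\min\{n,t\}/2$. With probability at least $e^{-t}$ no negative label is drawn, and the gain is $\mu$.

Otherwise take $\mu=t/\lambda^2\le n\tau$. By (F5) with $h=t/9$, the gain is at least $t/(3\lambda)$ with probability at least $e^{-t}$. On this event the empirical cost is at most $\tau$.

**3. The term $\Psi'/\lambda$.** Its summands $\min\{A_j\sqrt{L_j},L_j/\lambda\}$ are nonincreasing, so it suffices to consider $j\le d'$. If $\lambda=1$ or $A_j^2<64L_j$, then by (5) the summand is at most $8c_jL_j$. Such summands are covered by item 1.

For each remaining $j$ we have $c_j=1$. Use a cube cell with
$$D=D_j,\qquad\mu_j=\big\lfloor\min\{A_j^2,L_j/\lambda^2\}\big\rfloor\ge63L_j>4h.$$
By (15), $\sum_j\mu_j\le\Psi'/\lambda^2\le n\tau$. Thus the cells have total probability at most $1$, and the empirical cost is at most $\tau$.

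An activated feature equals $1$ on at most $\mu_j\le A_j^2$ sample points, so its empirical standard deviation is at most $a_j$. By (b), its gain is at least $\min\{A_j\sqrt{L_j},L_j/\lambda\}/C$. Hence $\Psi'/\lambda$ is attainable.

**4. The term $\Psi''/\lambda$.** Put $X_j=\lambda^2\min\{A_j^2,n/j\}$, and let $X_*$ be a large universal constant. If $X_j<X_*$, then $\ln(1+X_j)\le\min\{\lambda A_j,\ln(1+X_*)\}$. These terms total at most $C\Psi'$ and are covered by item 3.

Since $X_j$ is nonincreasing, it suffices to treat two sets of indices with $X_j\ge X_*$ separately: the multiples of $3$, and the single index $2$.

For each such multiple $j$ of $3$, use a parabola cell with $D=\lfloor X_j^{1/10}\rfloor$. Take $\mu=1+\lfloor(\ln D)/2\rfloor$ if $\lambda=1$, and $\mu=(\ln X_j)/\lambda^2$ otherwise. In either case $\mu\le(\ln X_j)/\lambda^2$, and a successful cell gains at least $(\ln X_j)/(C\lambda)$. Three constraints must be checked.

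- Since $X_*\le X_j\le\lambda^2n/j$, the cells have total probability
$$\frac1n\sum D\mu\le\frac1{\lambda^2n}\sum_{j\le\lambda^2n/X_*}\sqrt{\frac{\lambda^2n}j}\le\frac2{\sqrt{X_*}}\le1.$$
- The empirical cost is $0$ if $\lambda=1$. Otherwise it is at most $\Psi''/(\lambda^2n)\le\tau$, by (15).
- Each of the three weighted features is bounded by $2D^2$. In a successful cell, its sum of squares over the sample is at most $CD^5\mu\le X_j/\lambda^2\le A_j^2$. The three features can therefore be assigned to the indices $j-2,j-1,j$, at all of which $c$ equals $1$.

For $j=2$, use one parabola cell with the same parameters, and set $v=0$ outside it. The classifier $f=(v-v_*)^2$ needs only the features $v$ and $v^2$, together with the bias $v_*^2$. Assign these features to the indices $1$ and $2$. The same estimates apply.

All four terms are attainable, and hence so is $n\Gamma$. If $c\in\{0,1\}^d$, every selected feature has been assigned to its own index with $c_j=1$. The classifiers therefore remain admissible when all $r_j=\infty$. □
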